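# Adaptive kernel estimation of spatial intensity from a single pattern of dependent points

Claude

*Autonomous unpublished manuscript*

## Summary

We extend the infill asymptotics of Abramson's adaptive kernel estimator from unions of independent replicates to a single pattern in $\mathbb R^d$ with intensity function $n\lambda$. The function $\lambda$ is estimated at an interior point where it is positive and locally four times continuously differentiable. Independence is replaced by a bound on the variances of smooth local sums, which scale with an exponent $\tau>-d$. We obtain expansions both for known weights and for weights estimated from the same pattern. A bandwidth selector that needs bounds on $\lambda$ and its derivatives, but no knowledge of $\tau$, has mean squared error $O(n^{-8(d+\tau)/\{d(d+8+\tau)\}})$. For smooth enough kernels and test functions, this rate is minimax over the class defined by the variance bound. In the plane it is $n^{-4/3}$ for smoothly deformed Ginibre patterns, against $n^{-4/5}$ for replicates.

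*Key words:* adaptive kernel estimator; bandwidth selection; hyperuniformity; infill asymptotics; minimax rate; point process.

## 1. Introduction

A kernel estimator replaces each observation by a small bump. If the bumps are non-negative and share a bandwidth $h$, the bias is generally of order $h^2$. Abramson (1982) found that this term disappears when the width of each bump is inversely proportional to the square root of the density at its centre. For independent observations, the remaining bias of order $h^4$ is well understood (Hall 1990; Jones, McKay & Hu 1994). So is the effect of estimating the widths from the data (Hall & Marron 1988; Giné & Sang 2013; Nakarmi & Sang 2018).

The same device is used for the intensity function of a spatial point process (Davies, Flynn & Hazelton 2018), where the points may interact. The closest result to ours is Theorem 2 of van Lieshout (2021). It concerns the union of $n$ independent copies of a process with bounded pair correlation function. The intensity $\lambda$ is bounded away from zero, has Hölder continuous fourth derivatives and is treated as known when the widths are set. The bias is then of order $h^4$ and the variance of order $(nh^d)^{-1}$, which gives a mean squared error of order $n^{-8/(d+8)}$.

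Replication is central to that result. Since clustering can imitate a trend, Section 4.3 of the same paper regards asymptotics for a single pattern as out of reach unless its points are independent. Bandwidth selectors for a single pattern exist (Cronie & van Lieshout 2018; van Lieshout 2024), but to our knowledge they come without convergence rates.

Our aim is to remove the need for replicates. We observe one pattern with intensity function $n\lambda$, where $\lambda$ is positive at the interior point of interest and four times continuously differentiable near it. The dependence enters only through the variances of smooth local sums.

Theorem 1 extends van Lieshout's expansions to this setting and contains them as a special case. Theorem 2 treats widths estimated from the same pattern, for a smoother kernel. Theorem 3 shows that, given bounds on $\lambda$ and its derivatives, the bandwidth can be chosen without knowing the dependence. When the variances obey a power law, no logarithmic factor is lost. For smooth enough test functions, Theorem 4 shows that the resulting rates are minimax, and that they cannot be attained simultaneously without such bounds. For hyperuniform patterns (Torquato & Stillinger 2003), the rates are faster than $n^{-8/(d+8)}$ and can be faster than $1/n$.

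Several ingredients are borrowed. The formula for the leading bias term is due to Hall (1990) and Jones *et al.* (1994), and linearisation in the pilot estimator goes back to Hall & Marron (1988). Our selector is a version of the method of Lepski (1990) and Goldenshluger & Nemirovski (1997), with bias and noise exchanging roles. Jain, Orlitsky & Ravindrakumar (2022) use this form of the rule in robust estimation, where they also show by a mixture argument that one cannot adapt to two parameters at once. That dependence can change the rate of a fixed-bandwidth estimator is known for long memory (Hall & Hart 1990) and for stratified sampling (Ben Abdellah *et al.* 2021).

Section 2 introduces the estimators and our measure of dependence. Section 3 states the main results, and Section 4 applies them to specific models. The proofs are collected in Section 5.

## 2. Adaptive kernel estimation

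### 2.1. Kernel estimators

Let $W\subset\mathbb R^d$ be bounded and open, and let $x_0\in W$. Fix $\bar h\in(0,1]$ such that the closed ball $b(x_0,4\bar h)$ lies in $W$. For $n\ge1$, let $Y_n$ be a simple point process on $W$ with intensity function $n\lambda$, whose number of points in this ball has finite variance. The length
$$\varepsilon=n^{-1/d}$$
is the order of the spacing between points.

Write $\|f\|_k$ for the largest supremum norm of the partial derivatives of $f$ of orders $0,\dots,k$. For $L\ge2$, let $\mathcal L(L)$ consist of the intensity functions that are four times continuously differentiable on $b(x_0,4\bar h)$, satisfy $\|\lambda\|_4\le L$ there, and have $\lambda(x_0)\ge1/L$. Put
$$\eta(t)=\max_{|a|=4}\ \sup_{|x-x_0|\le t}|D^a\lambda(x)-D^a\lambda(x_0)|,$$
so that $\eta(t)\to0$ as $t\to0$.

For a real function $q$ on $W$ with $q(x_0)>0$, define the weights
$$c_q(y)=\min\Big\{2,\ \max\Big\{\tfrac12,\ \big(q(y)_+/q(x_0)\big)^{1/2}\Big\}\Big\}.$$
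If $q(x_0)\le0$, set $c_q\equiv1$. Clipping of this kind was already used by Abramson (1982). For a kernel $\kappa$ and $h\le\bar h$, the adaptive estimator is
$$\frac1{nh^d}\sum_{y\in Y_n}c_q(y)^d\,\kappa\Big(\frac{y-x_0}{h}\,c_q(y)\Big).\tag{1}$$
The *ideal estimator* $\lambda^\circ_h$ is (1) with $q=\lambda$. The *plug-in estimator* $\hat\lambda_h$ is (1) with
$$q(y)=\frac1{nh^d}\sum_{z\in Y_n}\omega\Big(\frac{y-z}{h}\Big),$$
where $\omega$ is a pilot kernel. Thus the same pattern and the same bandwidth are used in both stages.

### 2.2. Second-order moments

For a continuous function $\varphi$ that vanishes outside $b(0,4)$, consider the centred sum
$$Z_h(\varphi)=\frac1{nh^d}\sum_{y\in Y_n}\varphi\Big(\frac{y-x_0}h\Big)-\int\varphi(u)\lambda(x_0+hu)\,du .$$
If $Y_n$ has a pair correlation function $g_n$, then, with $f(u)=\lambda(x_0+hu)$,
$$\operatorname{var}Z_h(\varphi)=\frac1{nh^d}\int\varphi^2f+\iint\varphi(u)\varphi(v)\{g_n(x_0+hu,x_0+hv)-1\}f(u)f(v)\,du\,dv.\tag{2}$$
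We do not assume that $g_n$ exists. Instead, we fix an integer $m\ge0$ and define the *noise level* by
$$\sigma_n(h)^2=\sup\{\operatorname{var}Z_h(\varphi):\ \varphi\in\mathcal C^m(\mathbb R^d),\ \varphi=0\text{ outside }b(0,4),\ \|\varphi\|_m\le1\}.$$
Increasing $m$ can only lower it. Explicit rates will be obtained under the condition
$$\sigma_n(h)^2\le M(\varepsilon/h)^{d+\tau},\qquad\varepsilon\le h\le\bar h,\tag{3}$$
for some $M>0$ and $\tau>-d$. As Section 4 shows, $\tau=0$ covers replicated patterns. Positive $\tau$ corresponds to hyperuniformity and negative $\tau$ to long-range clustering.

### 2.3. The kernels

We take for $\kappa$ the Beta kernel, the probability density proportional to $(1-|u|^2)_+^\gamma$. It belongs to $\mathcal C^k(\mathbb R^d)$ when $\gamma>k$. Its fourth moment is
$$V_4=\int u_1^4\kappa(u)\,du=\frac3{(d+2\gamma+2)(d+2\gamma+4)}.$$
The pilot kernel $\omega$ is even, infinitely differentiable and supported in $b(0,1)$. It integrates to one, and its moments of orders one to four vanish. Although $\omega$ changes sign, $\hat\lambda_h$ is non-negative. With $\Delta$ the Laplacian, put
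$$B=\frac{V_4}{24}\,\lambda(x_0)^2\,\Delta^2(1/\lambda)(x_0),\qquad \ell(u)=\tfrac12\{d\,\kappa(u)+u\cdot\nabla\kappa(u)\},\qquad K=\kappa+\omega*\ell .$$
Since $2\ell$ is the divergence of $u\kappa(u)$, we have $\int\ell=0$.

## 3. Infill asymptotics

In Theorems 1–3, the constant $C$ and the constants implied by $O(\cdot)$ depend only on $d,m,\gamma,\omega$ and $L$. In particular, they do not depend on $n$ or on the interaction between the points.

**Theorem 1.** *Let $\lambda\in\mathcal L(L)$, $\gamma>5$ and $m\le4$. For all $n$, and all $h\le\bar h$ below a threshold that depends only on $d$ and $L$,*

(i) $\operatorname{bias}\lambda_h^\circ=Bh^4+O\big(h^4\{h+\eta(2h)\}\big)$;

(ii) $\operatorname{var}\lambda_h^\circ=\operatorname{var}Z_h(\kappa)+O\big(h\,\sigma_n(h)^2\big)$.

Part (i) involves only the intensity function and is essentially known (see Giné & Sang 2013, Corollary 1). We include a short proof because we need uniformity. Part (ii) says that, up to a term that is small compared with the squared noise level, the weights do not change the variance.

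Theorem 2 of van Lieshout (2021) is a special case. For a union of $n$ independent copies of a process with bounded pair correlation function $g$, one has $g_n=1+(g-1)/n$. Hence (2) gives
$$\sigma_n(h)^2=O(n^{-1}h^{-d}),\qquad\operatorname{var}Z_h(\kappa)=\frac{\lambda(x_0)\int\kappa^2}{nh^d}+O(n^{-1}h^{1-d}).$$
Hölder continuity with index $\alpha\le1$ turns the remainder in (i) into $O(h^{4+\alpha})$. Finally, if $\lambda$ is bounded away from zero on $W$, the clipping has no effect for small $h$.

We turn to the estimator that can be computed from the data.

**Theorem 2.** *Let $\lambda\in\mathcal L(L)$, $m\ge0$ and $\gamma>\max\{5,m+d+1\}$. For all $n$ and all $h\le\bar h$,*

(i) $\operatorname{mse}\hat\lambda_h\le C\{h^8+\sigma_n(h)^2\}$;

(ii) $\hat\lambda_h=\lambda(x_0)+Bh^4+Z_h(K)+R$, *where*
$$\mathrm E|R|\le C\big[h^4\{h+\eta(3h)\}+h\,\sigma_n(h)+\sigma_n(h)^2\big].$$

If $h$ and $\sigma_n(h)$ tend to zero, then $R=o_P\{h^4+\sigma_n(h)\}$. To this order, estimating the weights only replaces $\kappa$ by $K$ in the stochastic term. No mixing condition and no moment beyond the second is needed.

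The best bandwidth depends on $\sigma_n$, which cannot be read off from replicates here. We therefore select it using the bias bound alone. Let $t_j=2^{-j}\bar h$ for $0\le j\le j_n=\lceil\log_2n\rceil$. Fix $A>0$ and form the intervals
$$I_j=\big[\hat\lambda_{t_j}-At_j^4,\ \hat\lambda_{t_j}+At_j^4\big].$$
Let $\hat\jmath$ be the largest $j\le j_n$ for which $I_0\cap\dots\cap I_j\ne\emptyset$, and set $\hat\lambda^*=\hat\lambda_{t_{\hat\jmath}}$.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a constant $A_0=A_0(d,m,\gamma,\omega,L)$ such that, for all $A\ge A_0$ and all $n$,*
$$\operatorname{mse}\hat\lambda^*\le C\min_{0\le j\le j_n}\Big\{A^2t_j^8+\sum_{i=0}^j\sigma_n(t_i)^2\Big\}.$$

For $\tau>-d$, write
$$\theta=\frac{d+\tau}{d+8+\tau},\qquad r_n(\tau)=\varepsilon^{8\theta}=n^{-\frac{8(d+\tau)}{d(d+8+\tau)}}.$$

**Corollary 1.** *In the setting of Theorem 3, fix $A\ge A_0$. If $\sigma_n(h)\to0$ for every fixed $h\le\bar h$, then $\operatorname{mse}\hat\lambda^*\to0$. If (3) holds, then $\operatorname{mse}\hat\lambda^*=O(r_n(\tau))$, uniformly over all processes with the given $L$, $M$ and $\tau$.*

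The estimator uses neither $\tau$ nor $M$. The rate $r_n(0)$ is $n^{-8/(d+8)}$, and $r_n(\tau)=o(1/n)$ exactly when $\tau(8-d)>d^2$. If $L$ is unknown, one may let $A=A_n$ tend to infinity arbitrarily slowly, and the bound becomes $O(A_n^2r_n(\tau))$.

The next theorem shows that neither the rate nor this last loss can be avoided. For an arbitrary estimator $\check\lambda_n$ based on $Y_n$, let $\mathcal R_n(\check\lambda_n;\tau,L,M)$ be the supremum of its mean squared error over all processes with $\lambda\in\mathcal L(L)$ that satisfy (3).

**Theorem 4.** *Let $m\ge1$ and $-d<\tau\le2m-d$. There is a constant $M_0=M_0(d,m)$ such that the following hold for $M\ge M_0$.*

(i) *For every $L\ge2$,*
$$\liminf_{n\to\infty}\ \inf_{\check\lambda_n}\frac{\mathcal R_n(\check\lambda_n;\tau,L,M)}{r_n(\tau)}>0.$$

(ii) *Let $\tau<\tau'\le2m-d$. If $\mathcal R_n(\check\lambda_n;\tau',L,M)=O(r_n(\tau'))$ for every $L\ge2$, then $\mathcal R_n(\check\lambda_n;\tau,2,M)/r_n(\tau)\to\infty$.*

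Thus one and the same estimator $\hat\lambda^*$ is rate optimal for all $\tau\in(-d,2m-d]$, and $m$ may be chosen as large as one likes. Part (ii) quantifies the confounding of trend and clustering: one can adapt to the dependence when $L$ is known, but not to both.

## 4. Discussion and examples

### 4.1. Bounded attraction

Only the positive part of $g_n-1$ needs to be controlled to retain the rate for replicates.

**Proposition 1.** *Let $\lambda\in\mathcal L(L)$. Suppose that $Y_n$ has a pair correlation function $g_n$ and that*
$$n\int_W\{g_n(x,y)-1\}_+\,\lambda(y)\,dy\le\Gamma,\qquad x\in b(x_0,4\bar h),$$
*for a constant $\Gamma$. Then (3) holds with $\tau=0$ and $M=8^d\cdot4L(1+\Gamma)$, for every $m\ge0$.*

For instance, a determinantal process with a Hermitian kernel has $g_n\le1$. Hence $\hat\lambda^*$ attains $n^{-8/(d+8)}$ from one realisation of any such process with $\lambda\in\mathcal L(L)$.

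### 4.2. Deformed stationary patterns

Let $X$ be a stationary simple point process of unit intensity with structure factor $S$. This means that, for continuous compactly supported $F$ with Fourier transform $\hat F(k)=\int F(x)e^{-ik\cdot x}dx$,
$$\operatorname{var}\sum_{x\in X}F(x)=(2\pi)^{-d}\int|\hat F(k)|^2S(k)\,dk.$$
As in Jensen & Nielsen (2000), we introduce a trend by a transformation. For a diffeomorphism $T$ of $\mathbb R^d$ with $\det DT>0$, set
$$Y_n=T^{-1}(\varepsilon X)\cap W.\tag{4}$$
Then $Y_n$ has intensity function $n\lambda$ with $\lambda=\det DT$. Every smooth $\lambda$ on $\mathbb R^d$ that is bounded away from zero arises in this way: take $T(x)=(\int_0^{x_1}\lambda(t,x_2,\dots,x_d)\,dt,\ x_2,\dots,x_d)$.

**Proposition 2.** *Suppose that $S$ is bounded outside every neighbourhood of the origin and that $S(k)/|k|^\tau\to s_0>0$ as $k\to0$, where $-d<\tau\le2m$ and $m\ge1$. Let $T$ be a $\mathcal C^m$ diffeomorphism. Then (4) satisfies (3), with $M$ depending only on $d$, $m$, $S$ and local bounds for the derivatives of $T$ and $T^{-1}$ of orders $1,\dots,m$.*

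*Moreover, if $h\to0$ and $h/\varepsilon\to\infty$, then for every $\varphi\in\mathcal C^m(\mathbb R^d)$ that vanishes outside $b(0,4)$,*
$$(h/\varepsilon)^{d+\tau}\operatorname{var}Z_h(\varphi)\to v(\varphi)=\frac{s_0\lambda(x_0)}{(2\pi)^d}\int|\hat\varphi(k)|^2\,|J^{-\top}k|^\tau\,dk,\qquad J=DT(x_0).$$

**Corollary 2.** *In the setting of Proposition 2, let $m\le4$, $\gamma>5$ and $\lambda\in\mathcal L(L)$. As $h\to0$ and $h/\varepsilon\to\infty$,*
$$\operatorname{mse}\lambda_h^\circ=\{B^2+o(1)\}h^8+\{v(\kappa)+o(1)\}(\varepsilon/h)^{d+\tau}.$$
*If $B\ne0$, the sum of the two leading terms is smallest at*
$$h_n^*=\Big\{\frac{(d+\tau)\,v(\kappa)}{8B^2}\Big\}^{1/(d+8+\tau)}\varepsilon^\theta .$$

For $\tau=0$ and $s_0=1$, this is the optimal bandwidth of van Lieshout (2021). The table lists the rates that Corollary 1 gives for $\hat\lambda^*$ in some standard cases.

| $X$ | $d$ | $S(k)$ | $\tau$ | $r_n(\tau)$ |
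|---|---|---|---|---|
| Poisson | 2 | $1$ | 0 | $n^{-4/5}$ |
| Ginibre | 2 | $1-e^{-\lvert k\rvert^2/(4\pi)}$ | 2 | $n^{-4/3}$ |
| Sine process | 1 | $\min\{\lvert k\rvert/(2\pi),1\}$ | 1 | $n^{-8/5}$ |

One may wonder whether the lower bound in Theorem 4 is due only to our ignorance of the dependence. Here is a model in which the law of $X$ is known and the rate is the same. Let
$$X=\{z+U+U_z+\xi_z:\ z\in\mathbb Z^d\},\tag{5}$$
where $U$ and the $U_z$ are uniform on $[0,1)^d$, the $\xi_z$ are standard Gaussian vectors, and all are independent. The $U_z$ remove the atoms from the spectrum (Klatt, Kim & Torquato 2020).

**Proposition 3.** *Consider (4) with $X$ as in (5). Let $T$ range over the $\mathcal C^5$ diffeomorphisms with $\det DT>0$ for which the partial derivatives of $T$ of orders one to five, and those of $T^{-1}$ of order one, are bounded by $2$. Then the minimax mean squared error for $\lambda(x_0)$ is of exact order $r_n(2)$. This order is attained by $\hat\lambda^*$ for $\gamma>\max\{5,d+2\}$ and $A$ large enough.*

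### 4.3. Discussion

What makes a single dense pattern informative is that its local averages concentrate. Independence is one way to ensure this, and strong repulsion does so more effectively.

Our results have limits. They concern interior points. The exact constant in the mean squared error is obtained only for the ideal estimator; for the plug-in estimator we have an expansion in mean and a bound of the right order. The constant $A_0$ has not been optimised. We also do not claim that the rates in the table are optimal when $X$ is known to be the Ginibre or the sine process.

## 5. Proofs

### 5.1. Auxiliary lemmas

The first lemma controls all smooth test functions simultaneously, including those that depend on the data. Put $s=m+d$ and
$$N_h=\sup\{|Z_h(\varphi)|:\ \varphi\in\mathcal C^s(\mathbb R^d),\ \varphi=0\text{ outside }b(0,3),\ \|\varphi\|_s\le1\}.$$
The supremum may be restricted to a countable subset that is dense in the supremum norm, so $N_h$ is measurable.

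**Lemma 1.** *For $h\le\bar h$, $\mathrm EN_h^2\le C\sigma_n(h)^2$, where $C$ depends only on $d$ and $m$.*

*Proof.* Let $\chi$ be smooth, equal to one on $b(0,3)$ and zero outside $b(0,4)$. Put $e_k(u)=\exp(i\pi k\cdot u/4)$ for $k\in\mathbb Z^d$. Expand a function $\varphi$ from the definition of $N_h$ in a Fourier series on $[-4,4]^d$. By Parseval's identity, its coefficients satisfy $\sum_k|a_k|^2(1+|k|)^{2s}\le C$. Since $2s>d$, the series $\varphi=\sum_ka_k\chi e_k$ converges uniformly. The Cauchy–Schwarz inequality gives
$$N_h^2\le C\sum_k(1+|k|)^{-2s}|Z_h(\chi e_k)|^2 .$$
The real and imaginary parts of $\chi e_k$ have $\|\cdot\|_m\le C(1+|k|)^m$, and $Z_h$ has mean zero. Hence $\mathrm EN_h^2\le C\sigma_n(h)^2\sum_k(1+|k|)^{-2d}$, and this series converges. ∎

Write $H(u,v)=v^d\kappa(vu)$. Note that $H(u,1)=\kappa(u)$ and $\partial_vH(u,1)=2\ell(u)$.

**Lemma 2.** *Let $\gamma>k+1$, and let $c$ be a $\mathcal C^k$ function on $b(0,2)$ with $\|c-1\|_k\le1/4$. Then $u\mapsto H(u,c(u))$, extended by zero, is in $\mathcal C^k(\mathbb R^d)$, and $\|H(\cdot,c)-\kappa\|_k\le C\|c-1\|_k$.*

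*Proof.* The function vanishes for $|u|\ge4/3$, so the extension is $\mathcal C^k$. Moreover,
$$H(u,c(u))-\kappa(u)=\{c(u)-1\}\int_0^1\partial_vH\big(u,1+t\{c(u)-1\}\big)\,dt .$$
As $\partial_vH$ is $\mathcal C^k$, the product and chain rules give the bound. ∎

The remaining two lemmas serve the lower bounds. Let $U$ be uniform on $[0,1)^d$. For compactly supported $F$, let $\operatorname{sd}(F)$ be the standard deviation of $\varepsilon^d\sum_{z\in\mathbb Z^d}F(\varepsilon(z+U))$.

**Lemma 3.** *Let $k\ge1$, and let $F\in\mathcal C^k(\mathbb R^d)$ vanish outside a ball of radius $r\ge\varepsilon$. Then*
$$\operatorname{sd}(F)\le C\,r^d\varepsilon^k\max_{|a|=k}\sup|D^aF|,$$
*where $C$ depends only on $d$.*

*Proof.* The function $G(u)=\varepsilon^d\sum_zF(\varepsilon(z+u))$ is periodic. By Parseval's identity, $\operatorname{var}G(U)\le\sum_{i=1}^d\int_{[0,1)^d}|D_i^kG|^2$. For each $u$, at most $C(r/\varepsilon)^d$ terms of the sum are non-zero. Therefore $|D_i^kG|\le Cr^d\varepsilon^k\sup|D_i^kF|$. ∎

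For the next construction, take $x_0=0$ and $m\ge1$. Choose a smooth function $\beta$, supported in the open unit ball, with $D_1^m\beta(0)=1$. Put $\Psi=D_1^{m-1}\beta$ and $\psi=D_1\Psi$. Then $\psi(0)=1$, and $\psi$ is orthogonal to all polynomials of degree less than $m$. For small $\delta,h>0$, define
$$T_\pm(x)=x\pm\delta h\,\Psi(x/h)\,(1,0,\dots,0)^\top,\qquad\lambda_\pm(x)=\det DT_\pm(x)=1\pm\delta\psi(x/h).\tag{6}$$
These maps are diffeomorphisms that fix every point outside $b(0,h)$, and hence map this ball onto itself. By scaling, the derivatives of $T_\pm$ and $T_\pm^{-1}$ of order $k\ge1$ are bounded by $C_kh^{1-k}$, uniformly in small $\delta$.

Let $Y^\pm=T_\pm^{-1}(\varepsilon(\mathbb Z^d+U))\cap W$, which has intensity function $n\lambda_\pm$. Let $Y^0$ equal $Y^+$ or $Y^-$ according to an independent fair coin. It has constant intensity $n$.

**Lemma 4.** *Suppose that $\delta\to0$, $h\to0$ and $\varepsilon/h=O(n^{-\zeta})$ for some $\zeta>0$. For large $n$ and all $t\in[\varepsilon,\bar h]$,*
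$$\sigma_n(t)^2\le C(\varepsilon/t)^{2m}\ \text{ for }Y^\pm,\qquad\sigma_n(t)^2\le C(\varepsilon/t)^{2m}+C\delta^2\min\{1,(h/t)^{2m}\}\ \text{ for }Y^0,$$
*where $C$ depends only on $d$, $m$ and $\beta$.*

*Proof.* Let $\varphi$ be as in the definition of $\sigma_n$. Put $F(y)=t^{-d}\varphi(y/t)$ and $\Theta=T_\pm^{-1}$. For $Y^\pm$, the standard deviation of $Z_t(\varphi)$ is $\operatorname{sd}(F\circ\Theta)$.

If $t\le h$, then $F\circ\Theta$ vanishes outside a ball of radius $Ct$. By the chain rule, its derivatives of order $m$ are bounded by $C\sum_{j=1}^mt^{-d-j}h^{j-m}\le Ct^{-d-m}$. Lemma 3 gives $\operatorname{sd}(F\circ\Theta)\le C(\varepsilon/t)^m$.

If $t>h$, write $F=F_0+F_1$, where $F_0$ is the Taylor polynomial of degree $m-1$ at the origin. Then
$$F\circ\Theta=F+(F_1\circ\Theta-F_1)+(F_0\circ\Theta-F_0),$$
and both bracketed terms vanish outside $b(0,h)$. We apply Lemma 3 to each of the three terms.

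First, $\operatorname{sd}(F)\le C(\varepsilon/t)^m$. Next, on $b(0,h)$ the derivatives of $F_1$ of order $j\le m$ are bounded by $Ct^{-d-m}h^{m-j}$. So the derivatives of order $m$ of the second term are bounded by $Ct^{-d-m}$, and it contributes at most $C(h/t)^d(\varepsilon/t)^m$. The third term is infinitely differentiable, with derivatives of order $k$ bounded by $C_kt^{-d}h^{-k}$. It contributes at most $C_k(\varepsilon/h)^k$. If $k\zeta>m/d$, this is below $\varepsilon^m\le(\varepsilon/t)^m$ for large $n$. This proves the first claim.

For $Y^0$, condition on the coin. The variance of $Z_t(\varphi)$ is the average of the two variances just bounded, plus $\delta^2\{\int F(y)\psi(y/h)\,dy\}^2$. The integral is always bounded by $C$. For $t>h$ we may replace $F$ by $F_1$ in it, which gives the bound $C(h/t)^{d+m}$. ∎

### 5.2. Proofs of theorems and propositions

Throughout, $f(u)=\lambda(x_0+hu)$ and $c(u)=\{f(u)/f(0)\}^{1/2}$. For small $h$ we have $\|c-1\|_4\le Ch\le1/4$ on $b(0,2)$, so the ideal weights are not clipped there. Since all weights are at least $1/2$, points outside $b(x_0,2h)$ do not contribute to the sum in (1).

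**Proof of Theorem 1.** For $x\in b(x_0,2h)$, put
$$G(u,x)=c_\lambda(x)^{d+2}\kappa(c_\lambda(x)u).$$
By Campbell's formula,
$$\mathrm E\lambda_h^\circ=\int_{b(0,2)}H(u,c(u))f(u)\,du=\lambda(x_0)\int_{b(0,2)}G(u,x_0+hu)\,du .$$
Because $\kappa\in\mathcal C^5$, the fourth derivatives of $G$ in $x$ differ from their values at $x_0$ by $O(h+\eta(2h))$, uniformly in $u\in b(0,2)$. By Taylor's theorem,
$$G(u,x_0+hu)=\sum_{|a|\le4}\frac{h^{|a|}}{a!}\,u^aD_x^aG(u,x_0)+O\big(h^4\{h+\eta(2h)\}\big).$$
Let $\mu_a=\int u^a\kappa(u)\,du$. A change of variables gives $\int u^aG(u,x)\,du=\mu_a\,c_\lambda(x)^{2-|a|}$. The term with index $a$ therefore integrates to
$$\frac{h^{|a|}\mu_a}{a!}\,D^a\big(c_\lambda^{2-|a|}\big)(x_0).$$
This equals one for $a=0$. It vanishes for odd $|a|$ by symmetry, and for $|a|=2$ because a constant is being differentiated.

For $|a|=4$, rotation invariance of $\kappa$ gives $\sum_{|a|=4}\mu_a\xi^a/a!=V_4|\xi|^4/24$ for all $\xi\in\mathbb R^d$. These terms thus add up to $h^4V_4\Delta^2(c_\lambda^{-2})(x_0)/24$. As $c_\lambda^{-2}=\lambda(x_0)/\lambda$ near $x_0$, part (i) follows.

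For (ii), write $\lambda_h^\circ-\mathrm E\lambda_h^\circ=Z_h(\kappa)+Z_h(H(\cdot,c)-\kappa)$. The first term has standard deviation at most $C\sigma_n(h)$. By Lemma 2 with $k=4\ge m$, the second has standard deviation at most $Ch\sigma_n(h)$. Expanding the variance of the sum completes the proof. ∎

**Proof of Theorem 2.** We show that, for every realisation and every $h\le\bar h$,
$$|\hat\lambda_h-\lambda(x_0)|\le C_0(h^4+N_h),\tag{7}$$
$$|R|\le C\big[h^4\{h+\eta(3h)\}+hN_h+N_h^2\big].\tag{8}$$
Both parts then follow from Lemma 1. Note that $|B|\le C$, $\eta\le2L$ and $|Z_h(K)|\le CN_h$. Put $\rho=h+N_h$, and let $\rho_0\le1$ be a small constant.

Suppose first that $\rho\le\rho_0$. On $b(0,2)$, the rescaled pilot estimator $p(u)=q(x_0+hu)$ is
$$p(u)=(\omega*f)(u)+Z_h(\omega(u-\cdot)).$$
Derivatives in $u$ may be put on $\omega$, the function $\omega(u-\cdot)$ vanishes outside $b(0,3)$, and $|f-f(0)|\le Ch$ on $b(0,3)$. Hence $\|p-f(0)\|_s\le C\rho$ on $b(0,2)$. If $\rho_0$ is small enough, the estimated weights are therefore not clipped on this ball. They equal $\hat c(u)=\{p(u)/p(0)\}^{1/2}$ and satisfy $\|\hat c-1\|_s\le C\rho\le1/4$.

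The moment conditions on $\omega$ and Taylor's theorem give $|\omega*f-f|\le Ch^4\eta(3h)$ on $b(0,2)$. So the pilot error $e=p-f$ satisfies
$$e(u)=Z_h(\omega(u-\cdot))+O(h^4\eta(3h)),\qquad\|e\|_0\le C\{N_h+h^4\eta(3h)\}.\tag{9}$$

Now decompose, with integrals over $b(0,2)$,
$$\hat\lambda_h=\int H(u,c)f\,du+Z_h(H(\cdot,\hat c))+\int\{H(u,\hat c)-H(u,c)\}f\,du .\tag{10}$$
The first term is $\mathrm E\lambda_h^\circ$, which is given by Theorem 1(i); that part does not involve $m$. By Lemma 2 with $k=s$ and the definition of $N_h$, the second term is $Z_h(\kappa)+O(\rho N_h)$.

For the third term, apply the mean value theorem to $H(u,\cdot)$ and to the map $(y,z)\mapsto(y/z)^{1/2}$. All arguments lie within $C\rho$ of $1$ and of $(f(0),f(0))$, respectively. This gives
$$H(u,\hat c)-H(u,c)=\{2\ell(u)+O(\rho)\}(\hat c-c),\qquad\hat c(u)-c(u)=\frac{e(u)-e(0)}{2f(0)}+O(\rho\|e\|_0).$$
Since $f(u)=f(0)+O(\rho)$ and $\int\ell=0$, the third term equals $\int\ell e+O(\rho\|e\|_0)$. By (9) and the evenness of $\omega$, this is
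$$Z_h(\omega*\ell)+O\big(h^4\eta(3h)+\rho N_h\big).$$
Adding the three terms of (10) proves (8). As $\rho\le1$, (7) follows as well.

Suppose next that $\rho>\rho_0$. Let $\chi_1$ be a smooth function between the indicators of $b(0,2)$ and $b(0,3)$. The weights lie in $[1/2,2]$, so
$$0\le\hat\lambda_h\le2^d\kappa(0)\Big\{\int\chi_1f+Z_h(\chi_1)\Big\}\le C(1+N_h).$$
The left-hand sides of (7) and (8) are thus at most $C(1+N_h)$. Either $h$ or $N_h$ exceeds $\rho_0/2$. In both cases, $1+N_h$ is bounded by a constant multiple of $h^4+N_h$ and of $h^5+hN_h+N_h^2$. ∎

**Proof of Theorem 3.** Take $A_0=2C_0$, with $C_0$ from (7), and fix $j\le j_n$. We claim that
$$|\hat\lambda^*-\lambda(x_0)|\le3At_j^4+96\,C_0\max_{i\le j}N_{t_i}.\tag{11}$$

If $\lambda(x_0)\in I_i$ for all $i\le j$, then $\hat\jmath\ge j$ and $I_{\hat\jmath}$ meets $I_j$. Hence $|\hat\lambda^*-\hat\lambda_{t_j}|\le2At_j^4$, and the error is at most $3At_j^4$.

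Otherwise, let $i\le j$ be the first index with $\lambda(x_0)\notin I_i$. By (7), $At_i^4<C_0(t_i^4+N_{t_i})$, so $At_i^4\le2C_0N_{t_i}$. If $i\ge1$, the previous case applies with $i-1$ in place of $j$, and the error is at most $3At_{i-1}^4=48At_i^4\le96C_0N_{t_i}$. If $i=0$, we use that $I_{\hat\jmath}$ meets $I_0$. The error is then at most $2At_0^4+C_0(t_0^4+N_{t_0})\le6C_0N_{t_0}$.

This proves (11). Square it, bound the maximum of the squares by their sum, and apply Lemma 1. ∎

**Proof of Corollary 1.** For the first claim, Theorem 3 gives $\limsup_n\operatorname{mse}\hat\lambda^*\le CA^2t_j^8$ for every fixed $j$. For the second, when $n$ is large, choose $j\le j_n$ with $\varepsilon^\theta\le t_j\le2\varepsilon^\theta$. By (3), the sum in Theorem 3 is dominated by a geometric series and is of order $(\varepsilon/t_j)^{d+\tau}$. Both this quantity and $t_j^8$ are $O(\varepsilon^{8\theta})$, because $(1-\theta)(d+\tau)=8\theta$. ∎

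**Proof of Theorem 4.** Fix $a>0$, and use the construction (6) with
$$h=a^{-2/(d+8+\tau)}\varepsilon^\theta,\qquad\delta=ah^4 .\tag{12}$$
Then
$$\delta^2=(\varepsilon/h)^{d+\tau}=a^{2\theta}r_n(\tau).$$
Since $0<\theta<1$, Lemma 4 applies. Since $0<d+\tau\le2m$,
$$\delta^2\min\{1,(h/t)^{2m}\}\le\delta^2(h/t)^{d+\tau}=(\varepsilon/t)^{d+\tau}.$$
So there is a constant $M_0$, not depending on $a$ or $\tau$, with the following property for large $n$. With $M=M_0$, the process $Y^0$ satisfies (3) for the exponent $\tau$, and $Y^+$ satisfies (3) for every exponent in $(-d,2m-d]$. Moreover, the constant function $1$ lies in $\mathcal L(2)$, and $\lambda_+\in\mathcal L(L_a)$ for large $n$, where $L_a=\max\{2,a\|\psi\|_4\}$.

Let $\mathrm E_0$ and $\mathrm E_+$ denote expectation under the laws of $Y^0$ and $Y^+$. The target values are $1$ and $1+\delta$, and the first law dominates one half of the second. Hence, for any estimator,
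$$\frac{\delta^2}2\le\mathrm E_+(\check\lambda_n-1)^2+\mathrm E_+(\check\lambda_n-1-\delta)^2\le2\,\mathrm E_0(\check\lambda_n-1)^2+\mathrm E_+(\check\lambda_n-1-\delta)^2.\tag{13}$$

For (i), take $a=1/\|\psi\|_4$, so that $L_a=2$. Then (13) gives $\mathcal R_n(\check\lambda_n;\tau,L,M)\ge\delta^2/6$.

For (ii), the last term in (13) is at most $\mathcal R_n(\check\lambda_n;\tau',L_a,M)$, which is $O(r_n(\tau'))=o(r_n(\tau))$. Therefore
$$\liminf_n\frac{\mathcal R_n(\check\lambda_n;\tau,2,M)}{r_n(\tau)}\ge\frac{a^{2\theta}}4 ,$$
and $a$ is arbitrary. ∎

**Proof of Proposition 1.** Let $0\le\varphi\le1$ vanish outside $b(0,4)$. In (2), replace $g_n-1$ by its positive part and use $\varphi(u)\varphi(v)\le\{\varphi(u)^2+\varphi(v)^2\}/2$. By the symmetry of $g_n$ and the hypothesis,
$$\operatorname{var}Z_h(\varphi)\le\frac{1+\Gamma}{nh^d}\int\varphi^2f\le\frac{8^dL(1+\Gamma)}{nh^d}.$$
A general $\varphi$ is the difference of its positive and negative parts, which costs at most a factor of four. ∎

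**Proof of Proposition 2.** Put $r=h/\varepsilon\ge1$ and
$$G_h(v)=\varphi\big(\{T^{-1}(T(x_0)+hv)-x_0\}/h\big).$$
For $h\le\bar h$, the functions $G_h$ vanish outside a fixed ball and satisfy $\|G_h\|_m\le C\|\varphi\|_m$. Up to a constant, $Z_h(\varphi)$ equals $r^{-d}\sum_{x\in X}G_h(x/r-T(x_0)/h)$. Therefore
$$r^{d+\tau}\operatorname{var}Z_h(\varphi)=(2\pi)^{-d}\int|\hat G_h(\xi)|^2\,r^\tau S(\xi/r)\,d\xi .\tag{14}$$
Considering $|\xi|\le r$ and $|\xi|>r$ separately shows that $r^\tau S(\xi/r)\le C(1+|\xi|^\tau)$. For any $G\in\mathcal C^m$ supported in the fixed ball,
$$\int|\hat G(\xi)|^2(1+|\xi|^\tau)\,d\xi\le C\|G\|_m^2.\tag{15}$$
Indeed, near the origin $\hat G$ is bounded and $\tau>-d$, while elsewhere Parseval's identity applies because $\tau\le2m$. Together, (14) and (15) give (3).

As $h\to0$, $G_h$ converges in $\|\cdot\|_m$ to $G_0(v)=\varphi(J^{-1}v)$. By (15), we may replace $G_h$ by $G_0$ in (14) at a cost of $o(1)$. By dominated convergence, the limit is $s_0(2\pi)^{-d}\int|\hat G_0(\xi)|^2|\xi|^\tau d\xi$. Finally, use $\hat G_0(\xi)=\lambda(x_0)\hat\varphi(J^\top\xi)$ and substitute $k=J^\top\xi$. ∎

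**Proof of Corollary 2.** By Proposition 2, the remainder in Theorem 1(ii) is $o((\varepsilon/h)^{d+\tau})$. Add the variance to the squared bias, and minimise $B^2h^8+v(\kappa)(\varepsilon/h)^{d+\tau}$ over $h$. ∎

**Proof of Proposition 3.** Let $\phi$ be the characteristic function of $U_z+\xi_z$. Given $U$, the points of $X$ are independent and their densities sum to one. So the conditional mean of $\sum_{x\in X}F(x)$ is $\int F$, whatever the value of $U$. Averaging the conditional variance over $U$ and using Parseval's identity gives $S=1-|\phi|^2$.

This function is bounded, and $S(k)/|k|^2\to13/12$ as $k\to0$. By Proposition 2 with $m=1$, condition (3) holds with $\tau=2$, uniformly in $T$. Also, $\det DT\in\mathcal L(L)$ for an $L$ that depends only on $d$. Corollary 1 gives the upper bound.

For the lower bound, take $x_0=0$ and compare the identity with the map $T_+$ of (6). Choose $h$ and $\delta$ as in (12) with $\tau=2$. If $a$ is small enough, $T_+$ is admissible for large $n$. Write $\Theta=T_+^{-1}$ and
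$$V(w)=\{\Theta(w)-w\}/\varepsilon,\qquad\nu(w)=\det D\Theta(w)-1=D_1\Theta_1(w)-1,$$
where the last equality holds because $\Theta$ changes only the first coordinate. Both functions vanish outside $b(0,h)$. They satisfy $|V|\le C\delta h/\varepsilon$ and $|\nu|\le C\delta\le1/2$.

Revealing $U$, the $U_z$ and all points together with their labels $z$ can only increase the Kullback–Leibler divergence between the two models. Given $U$ and the $U_z$, the labelled points are independent. Under $T_+$, the point with label $z$ is $\Theta(w_z)$, where $w_z=\varepsilon(z+U+U_z+\xi_z)$. Its log-likelihood ratio against the identity is
$$\xi_z\cdot V(w_z)+\tfrac12|V(w_z)|^2-\log\{1+\nu(w_z)\}.$$
Gaussian integration by parts shows that $\xi_z\cdot V(w_z)$ has the same expectation as $\nu(w_z)$. Furthermore, $\nu-\log(1+\nu)\le\nu^2$ for $|\nu|\le1/2$, and the $w_z$ form a process of intensity $n$. The divergence is therefore at most
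$$n\int\big(\nu^2+\tfrac12|V|^2\big)\le C\delta^2(h/\varepsilon)^{d+2}=C .$$
When the divergence between two laws is at most $C$, every test errs with probability at least $e^{-C}/4$ under one of them (Tsybakov 2009, Theorem 2.2). The two target values differ by $\delta$, so the maximal mean squared error is at least $e^{-C}\delta^2/16$. This is a positive multiple of $r_n(2)$. ∎
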